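\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\CHSH}{\mathrm{CHSH}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}

\title{Distilling Non-Local Correlations Beyond Wirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beigi and Gohari proved that wirings cannot increase the maximal correlation of no-signaling boxes. They deduced that an isotropic box $\PR_\eta$, a Popescu--Rohrlich box with visibility $\eta$, cannot be distilled by wirings when $\eta\geq 1/\sqrt2$. The theory of no-signaling boxes, however, also admits local measurements that are not wirings. These correspond to consistent classical processes without a definite causal order. We show that such measurements do distill isotropic boxes of high visibility. We give an explicit protocol on $39$ boxes, using no communication and no common randomness, that corrects an error in any one box. For every $\eta\geq 0.982$, copies of $\PR_\eta$ can be distilled arbitrarily close to the perfect PR box, at a cost polylogarithmic in the inverse error. Hence a convex, topologically closed set of bipartite boxes that is closed under all local measurements either has CHSH winning probability below $0.991$, or contains every no-signaling box. We also prove that entanglement cannot replace these measurements: for $\eta\geq1/\sqrt2$, wirings assisted by any amount of entanglement cannot distill $\PR_\eta$. This gives a continuum of convex sets that are closed under wirings and contain all quantum correlations.
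\end{abstract}

\section{Introduction}

In a Bell experiment, Alice and Bob choose settings $x,y$ and record outcomes $a,b$. The resulting conditional distribution $p(ab|xy)$ is called a \emph{box}. It is \emph{no-signaling} if the marginal of each party is unaffected by the setting of the other. Since the work of Popescu and Rohrlich~\cite{PR}, it has been known that no-signaling allows stronger correlations than quantum mechanics does. The standard examples are the \emph{isotropic boxes}, with binary inputs and outputs:
\begin{align}\label{eq:iso}
\PR_\eta(ab|xy):=\frac{1+\eta(-1)^{a+b+xy}}{4}.
\end{align}
For $0\le\eta\le1$, this box is local when $\eta\leq 1/2$ and quantum when $\eta\leq 1/\sqrt2$. We call $\PR_1$ the perfect PR box. The \emph{CHSH value} of a binary box is the probability that $a\oplus b=xy$ for uniform inputs, so $\CHSH(\PR_\eta)=(1+\eta)/2$.

A basic question is whether non-locality can be \emph{distilled}, that is, whether local operations can turn many noisy boxes into a better one. The answer determines which sets of boxes can describe a physical theory, since such a set has to be closed under local operations~\cite{ABLP}. Some special boxes can be distilled to $\PR_1$~\cite{BS}. Isotropic boxes are the central case, because every binary box can be made isotropic without changing its CHSH value~\cite{MAG}. They have long been conjectured to be undistillable by wirings; see~\cite[Conjecture~1]{LVN} and the partial results in~\cite{Short,Forster,DW}. In a \emph{wiring}, each party uses the boxes one after another, and chooses each input according to the earlier outputs.

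Beigi and Gohari~\cite{BG} proved this conjecture for $\eta\geq1/\sqrt2$. Their tool is the \emph{maximal correlation} $\rho(p)$ of a box. This is the largest Pearson correlation between a function of $a$ and a function of $b$, over all input pairs. They showed that wirings cannot increase it, while $\rho(\PR_\eta)=\eta$. They also showed that the hypercontractivity ribbon and the maximal correlation ribbon are monotone under wirings, and further monotones of this kind have been found since~\cite{WG}.

Most of the work in~\cite{BG} goes into allowing the two parties to use the boxes in different, adaptively chosen orders. The proof still needs each party to have \emph{some} order, along which the chain rule is applied. In this paper we ask whether the impossibility of distillation follows from locality alone, or depends on this order. We show that it depends on the order. The rest of this section states the results and describes the main idea.

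\subsection{Local measurements}

The theory whose states are all no-signaling boxes is known as \emph{box world}~\cite{Barrett,SB}. A measurement on $n$ systems in this theory is any linear rule that assigns a probability distribution of outcomes to every $n$-partite no-signaling box. By a \emph{local measurement} we mean such a rule, applied by one party to her parts of the shared boxes. Local measurements cannot signal. They send local boxes to local boxes and quantum boxes to quantum boxes (Lemma~\ref{lem:basic}).

Every wiring is a measurement. Short and Barrett~\cite{SB} showed that the converse holds for two systems and fails for three. Eftaxias, Weilenmann and Colbeck~\cite{EWC} classified effects in small scenarios, and showed that non-wiring measurements can give advantages in several tasks, including distillation from a few copies. They also observed that these measurements correspond to the logically consistent classical processes without causal order of Baumeler and Wolf~\cite{BW}. Short~\cite{Short} ruled out the distillation of isotropic boxes from two copies in box world. To our knowledge, no local operation was known to improve a non-local isotropic box from any number of copies.

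\subsection{Distillation of isotropic boxes}

Our main result is the following.

\begin{theorem}\label{thm:main}
The following conversions are possible under local measurements, without communication or common randomness.
\begin{enumerate}
\item[\rm(i)] One fixed pair of measurements turns $39$ copies of $\PR_\eta$, for any $\eta\in[0,1]$, into $\PR_{\eta'}$ with
\[
\eta'=\frac{9\eta^{15}+\eta^{21}-3\eta^{25}-3\eta^{27}}{4}.
\]
We have $1-\eta'\leq \frac{399}{2}(1-\eta)^2$. In particular, $\eta'>\eta$ for $0.995\leq\eta<1$.
\item[\rm(ii)] If $0.982\leq\eta_1<\eta_2<1$, then $\PR_{\eta_2}$ can be generated exactly from $O\big((\log\frac1{1-\eta_2})^{5.3}\big)$ copies of $\PR_{\eta_1}$.
\end{enumerate}
\end{theorem}

Our measurements are not wirings, so this does not contradict~\cite{BG} or the conjecture as stated for wirings. It shows that their extension to all local operations of box world is false. The isotropic boxes with $0.982\leq\eta<1$ are strictly ordered under wirings, but under local measurements they are all equivalent. In particular, no measure of correlation that is monotone under local measurements on many copies can tell them apart. It also follows that there is a gap at the top of the range of CHSH values: a convex, topologically closed set of boxes that is closed under local measurements and reaches the value $0.991$ contains all bipartite no-signaling boxes (Corollary~\ref{cor:gap}).

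\medskip
\noindent\textbf{Idea of the proof.}
Noisy PR boxes behave like noisy gates acting on bits that are shared between the parties, and majority voting keeps the errors in such a circuit bounded~\cite{BBLMTU}. Intuitively, what a wiring cannot remove is the error of the last box it relies on, since no later box is left to correct it.

We let a group of boxes correct its own errors. The outputs of the boxes determine an error syndrome, shared between the parties. The syndrome is fed back into the inputs of the \emph{same} boxes, which compute the correction. A loop of this kind normally leads to probabilities that do not sum to one. To avoid this, each party splits her part of the syndrome into random shares, so that every parity check has a share that is hidden from all the boxes entering that check. We show that this makes the loop consistent for every no-signaling state. We then arrange the shares so that the boxes can still compute the correction.

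Two ingredients have precedents. A random bit is used to make a causal loop consistent in the three-party process of Baumeler, Feix and Wolf~\cite{BFW}. Using one share for each set that must be kept ignorant, and multiplying shares where both are known, is standard in secret sharing and secure computation~\cite{ISN,Maurer}.

\subsection{Wirings assisted by entanglement}

There is a second natural way to enlarge the class of wirings. The parties may share an entangled state and operate on it between their uses of the boxes. The monotonicity theorem of~\cite{BG} gives no bound here, because measuring a maximally entangled state already produces $\rho=1$. We show that the bound on the CHSH value nevertheless survives.

\begin{theorem}\label{thm:ent}
Suppose that a binary box $p'$ is generated by an entanglement-assisted wiring from no-signaling boxes whose maximal correlations are at most $\rho$. The parties may use the boxes in different, adaptively chosen orders. Then
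\[
\CHSH(p')\leq\frac{1+\max\{\rho,1/\sqrt2\}}{2}.
\]
In particular, for $1/\sqrt2\leq\eta_1<\eta_2\leq1$, no entanglement-assisted wiring generates $\PR_{\eta_2}$ from copies of $\PR_{\eta_1}$.
\end{theorem}

Lang, V\'ertesi and Navascu\'es~\cite[Question~4]{LVN} asked how many convex sets closed under wirings contain the quantum set, in a fixed Bell scenario. Theorem~\ref{thm:ent} shows that there is a continuum of them already for binary inputs and outputs (Corollary~\ref{cor:continuum}).

\subsection{Structure of the paper}

Section~\ref{sec:meas} defines local measurements and constructs the ones we need. Section~\ref{sec:gadget} contains the error-correcting protocol and the proof of Theorem~\ref{thm:main}(i). Section~\ref{sec:iso} proves Theorem~\ref{thm:main}(ii) and its consequences. Section~\ref{sec:ent} treats entanglement, and Section~\ref{sec:conclusion} lists what remains open. The proofs of two lemmas are given in the appendices.

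\section{Local measurements on no-signaling boxes}\label{sec:meas}

All alphabets are finite, and bits are added modulo $2$. We write $\ba=(a_1,\dots,a_n)$, and $\ba_S$ for the entries indexed by $S\subseteq[n]$. An $n$-partite box $p(\ba|\bx)$ is no-signaling if, for every $S$, the distribution of $\ba_S$ depends on $\bx$ only through $\bx_S$.

\begin{definition}\label{def:meas}
A measurement on $n$ parts, with setting $x'$ and outcome $a'$, is a family of numbers $w_{x'}(a',\ba,\bx)\geq0$ such that
\begin{align}\label{eq:norm}
\sum_{a',\ba,\bx}w_{x'}(a',\ba,\bx)\,p(\ba|\bx)=1
\end{align}
for every $x'$ and every $n$-partite no-signaling box $p$. A box $p'$ is generated from bipartite no-signaling boxes $p_1,\dots,p_n$ under local measurements if there are measurements $w,\tilde w$ with
\begin{align}\label{eq:generate}
p'(a'b'|x'y')=\sum_{\ba,\bx,\bb,\by}w_{x'}(a',\ba,\bx)\,\tilde w_{y'}(b',\bb,\by)\prod_{j=1}^np_j(a_jb_j|x_jy_j).
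\end{align}
\end{definition}

This is the usual definition in box world. Requiring $w\geq0$ loses nothing, because every linear functional that is non-negative on no-signaling boxes has a representation with non-negative coefficients~\cite[Theorem~1]{SB}. A wiring is the special case in which $w$ is the product of the probabilities of the party's successive choices, summed over the possible orders.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[\rm(i)] Applying a measurement to some parts of a no-signaling box gives a no-signaling box. Consequently \eqref{eq:generate} is a no-signaling box, and a composition of measurements is a measurement.
\item[\rm(ii)] If $p_1,\dots,p_n$ are all local, or all quantum, then so is \eqref{eq:generate}.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $S$ be the measured parts and $R$ the others. The new box is
\[
p'(a',\ba_R|x',\bx_R)=\sum_{\ba_S,\bx_S}w_{x'}(a',\ba_S,\bx_S)\,p(\ba_S,\ba_R|\bx_S,\bx_R).
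\]
It is non-negative, and the parts in $R$ cannot signal because they cannot do so in $p$. For fixed $\ba_R,\bx_R$, the array $p(\cdot,\ba_R|\cdot,\bx_R)$ is $p(\ba_R|\bx_R)$ times a no-signaling box. By~\eqref{eq:norm}, summing $p'$ over $a'$ gives $p(\ba_R|\bx_R)$, which does not depend on $x'$. The consequences follow by applying this statement repeatedly.

(ii) If the boxes are local, condition on their hidden variables; then \eqref{eq:generate} is a product box. If they are quantum, let $E^{(j)}_{a|x}$ be Alice's measurement operators for $p_j$. The operators
\[
E'_{a'|x'}=\sum_{\ba,\bx}w_{x'}(a',\ba,\bx)\bigotimes_jE^{(j)}_{a_j|x_j}
\]
are positive. By~\eqref{eq:norm}, their sum over $a'$ has expectation $1$ in every state, so it is the identity. Together with the corresponding operators for Bob, they realize \eqref{eq:generate}.
\end{proof}

The next lemma constructs measurements with feedback. Let $V$ be a finite vector space over $\F_2$ with a non-degenerate bilinear form $\ip\cdot\cdot$, and let $V^\times=V\setminus\{0\}$. For each $\lambda\in V^\times$, fix $\alpha(\lambda)\in V$ with $\ip\lambda{\alpha(\lambda)}=1$. A list of bits $r=(r_\lambda)_{\lambda\in V^\times}$ is regarded as a list of shares of the vector
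\[
u(r):=\sum_{\lambda\in V^\times}r_\lambda\,\alpha(\lambda).
\]

\begin{lemma}\label{lem:loop}
Consider $n$ parts with binary outputs. Give part $j$ a label $h_j\in V$ and an input $x_j(x',r)$. Suppose that $x_j$ depends on $r$ only through the shares $r_\lambda$ with $\ip\lambda{h_j}=0$. Then for every function $Q$ of the outputs,
\begin{align}\label{eq:weights}
w_{x'}(a',\ba,\bx):=|V|\cdot\mathbf 1[a'=Q(\ba)]\cdot\Pr_r\Big[\bx(x',r)=\bx\ \text{ and }\ u(r)=\sum_ja_jh_j\Big]
\end{align}
is a measurement. Here $r$ is uniformly distributed.
\end{lemma}

\begin{proof}
Fix $x'$ and a no-signaling box $p$. For $z\in V$ we have $|V|\cdot\mathbf 1[z=0]=\sum_{\lambda\in V}(-1)^{\ip\lambda z}$. So the left side of~\eqref{eq:norm} equals
\[
\sum_{\lambda\in V}\E_r\Big[(-1)^{\ip\lambda{u(r)}}\sum_{\ba}(-1)^{\sum_{j\in S_\lambda}a_j}\,p\big(\ba|\bx(x',r)\big)\Big],\qquad S_\lambda:=\{j:\ip\lambda{h_j}=1\}.
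\]
The term $\lambda=0$ equals $1$. Let $\lambda\neq0$. By no-signaling, the inner sum depends only on the inputs of the parts in $S_\lambda$, and none of these inputs depends on $r_\lambda$. Flipping $r_\lambda$ therefore leaves the inner sum unchanged. It reverses the sign in front, since $\ip\lambda{\alpha(\lambda)}=1$. So this term is zero.
\end{proof}

\begin{remark}\label{rem:post}
\normalfont The measurement~\eqref{eq:weights} can be simulated by post-selection, as can every measurement in box world~\cite[Theorem~4]{SB}. Alice draws $r$, uses her boxes, and accepts if $\sum_ja_jh_j=u(r)$. Lemma~\ref{lem:loop} says that she accepts with probability exactly $1/|V|$, whatever her setting and whatever no-signaling state she holds. This is what separates it from an arbitrary post-selection, which could fake non-locality from local boxes.
\end{remark}

\section{Boxes that correct their own errors}\label{sec:gadget}

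It is useful to allow an arbitrary function $F:\mathcal X\times\mathcal Y\to\F_2$ in place of the product $xy$. We write
\[
\PR^F_\eta(ab|xy):=\frac{1+\eta(-1)^{a+b+F(x,y)}}4 .
\]
In this box $a$ is uniform and $a+b=F(x,y)+e$. The \emph{error} $e$ is independent of $a$ and of the inputs, and equals $1$ with probability $(1-\eta)/2$.

\subsection{The syndrome space}

On $\F_2^2$, let $\ip uv=1$ exactly when $u,v$ are non-zero and distinct, and let $q(u)=1$ exactly when $u\neq0$. From now on $V=V_1\oplus V_2$ is the sum of two copies of $\F_2^2$, with
\[
\ip uv=\ip{u_1}{v_1}+\ip{u_2}{v_2},\qquad q(u)=q(u_1)+q(u_2).
\]
This form is bilinear, symmetric and non-degenerate, and $\ip uu=0$. Moreover,
\begin{align}\label{eq:polar}
q(u+v)=q(u)+q(v)+\ip uv .
\end{align}
A \emph{triangle} is a set $T=\{h,h',h+h'\}$ with $\ip h{h'}=1$. By~\eqref{eq:polar}, every triangle satisfies
\begin{align}\label{eq:triangle}
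\sum_{h\in T}h=0,\qquad\sum_{h\in T}q(h)=1.
\end{align}
The set $V_1^\times=V_1\setminus\{0\}$ is a triangle. If $\ip\lambda\mu=1$, then $\lambda,\mu$ span a non-degenerate plane, whose orthogonal complement is also a non-degenerate plane. Hence
\[
T(\lambda,\mu):=\{h\in V^\times:\ip\lambda h=\ip\mu h=0\}
\]
is a triangle.

Let $\theta$ be a linear map of $\F_2^2$ that cyclically permutes the three non-zero vectors. It preserves the form, and $\ip u{\theta u}=1$ for $u\neq0$. For $\lambda,\mu\in V^\times$ define
\[
\alpha(\lambda):=\begin{cases}(0,\theta\lambda_2)&\text{if }\lambda\notin V_1,\\(\theta\lambda_1,0)&\text{if }\lambda\in V_1,\end{cases}
\qquad\qquad
\beta(\mu):=\begin{cases}(\theta\mu_1,0)&\text{if }\mu\notin V_2,\\(0,\theta\mu_2)&\text{if }\mu\in V_2.\end{cases}
\]
Then $\ip\lambda{\alpha(\lambda)}=\ip\mu{\beta(\mu)}=1$, so both maps can be used in Lemma~\ref{lem:loop}. Alice will have shares $r$ of $u(r)=\sum_\lambda r_\lambda\alpha(\lambda)$, and Bob will have shares $s$ of $v(s)=\sum_\mu s_\mu\beta(\mu)$. Put
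\[
P_1:=\{(\lambda,\mu):\lambda\in V_1,\ \ip\lambda\mu=1\},\qquad
P_2:=\{(\lambda,\mu):\mu\in V_2,\ \ip\lambda\mu=1\}.
\]
These sets are disjoint because $V_1$ is orthogonal to $V_2$.

\begin{lemma}\label{lem:pairs}
For all $r,s$ we have $\ip{u(r)}{v(s)}=\sum_{(\lambda,\mu)\in P_1\cup P_2}r_\lambda s_\mu$.
\end{lemma}

\begin{proof}
We compute $\ip{\alpha(\lambda)}{\beta(\mu)}$. If $\lambda\in V_1$ and $\mu\notin V_2$, it equals $\ip{\lambda_1}{\mu_1}=\ip\lambda\mu$. If $\lambda\notin V_1$ and $\mu\in V_2$, it equals $\ip{\lambda_2}{\mu_2}=\ip\lambda\mu$. In the other two cases $\alpha(\lambda)$ and $\beta(\mu)$ lie in different summands, so it is zero, and in those cases $(\lambda,\mu)\notin P_1\cup P_2$.
\end{proof}

Thus a product $r_\lambda s_\mu$ is needed only when $\ip\lambda\mu=1$. In that case there is a whole triangle of labels that may see both shares.

\subsection{The protocol}

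\begin{definition}\label{def:scheme}
A scheme for a function $F(x',y')$ consists of labels $h_1,\dots,h_n\in V^\times$, input maps $x_j(x',r)$ and $y_j(y',s)$, and $\F_2$-valued functions $F_1,\dots,F_n$, with the following properties.
\begin{enumerate}
\item[\rm(a)] The input $x_j$ depends on $r$ only through the $r_\lambda$ with $\ip\lambda{h_j}=0$. The input $y_j$ depends on $s$ only through the $s_\mu$ with $\ip\mu{h_j}=0$.
\item[\rm(b)] For all $x',y',r,s$, the bits $c_j:=F_j(x_j,y_j)$ satisfy
\[
\sum_jc_jh_j=0,\qquad\sum_jc_j\,q(h_j)=F(x',y')+\ip{u(r)}{v(s)}.
\]
\end{enumerate}
For positive integers $m=(m_1,m_2,m_3)$, the scheme has type $m$ if each vector of $V_1^\times$ occurs $m_1$ times as a label, each vector of $V_2^\times$ occurs $m_2$ times, and each of the nine other non-zero vectors occurs $m_3$ times.
\end{definition}

To a scheme we associate a quadratic form on $\F_2^n$:
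\begin{align}\label{eq:Q}
Q(\bz):=q\Big(\sum_jz_jh_j\Big)+\sum_jz_j\,q(h_j)=\sum_{i<j}\ip{h_i}{h_j}\,z_iz_j .
\end{align}
The second equality follows by repeated use of~\eqref{eq:polar}. Note that $Q$ vanishes on all vectors of weight at most one. The following computation is done in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
Consider a scheme of type $m$, and let $e_1,\dots,e_n$ be independent bits, each equal to $1$ with probability $(1-\eta)/2$. Then $\E[(-1)^{Q(\be)}]$ equals
\[
\Phi_m(\eta):=\tfrac14\Big(9\eta^{m_1+m_2+4m_3}+\eta^{3m_1+3m_2}-3\eta^{m_1+3m_2+6m_3}-3\eta^{3m_1+m_2+6m_3}\Big).
\]
Moreover, $1-\Phi_m(\eta)\leq\frac12\big(3m_1^2+3m_2^2+18m_3(m_1+m_2+m_3)\big)(1-\eta)^2$.
\end{lemma}

\begin{theorem}\label{thm:gadget}
Given a scheme of type $m$ for $F$, there are local measurements, independent of $\eta$, that generate $\PR^F_{\Phi_m(\eta)}$ from $\PR^{F_1}_\eta,\dots,\PR^{F_n}_\eta$.
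\end{theorem}

\begin{proof}
Alice applies the measurement~\eqref{eq:weights}, with output $a'=Q(\ba)$. Bob does the same with $\beta,s,y_j$ in place of $\alpha,r,x_j$, and outputs $b'=Q(\bb)$. These are measurements by property~(a) and Lemma~\ref{lem:loop}.

First suppose that the errors have fixed values $\be$, so that box $j$ is the no-signaling box $\PR_1^{F_j+e_j}$. Expand~\eqref{eq:generate} as a sum over $r,s,\ba,\bb$. Every non-zero term satisfies
\[
a_j+b_j=c_j+e_j,\qquad u:=u(r)=\sum_ja_jh_j,\qquad v:=v(s)=\sum_jb_jh_j .
\]
The first identity in~(b) gives $u+v=\sum_je_jh_j$. The second identity and~\eqref{eq:polar} then give
\begin{align}
a'+b'&=q(u)+q(v)+\sum_j(c_j+e_j)\,q(h_j)\nonumber\\
&=F(x',y')+q(u)+q(v)+\ip uv+\sum_je_j\,q(h_j)\nonumber\\
&=F(x',y')+q(u+v)+\sum_je_j\,q(h_j)\nonumber\\
&=F(x',y')+Q(\be).\label{eq:key}
\end{align}

Next choose three boxes whose labels form the triangle $V_1^\times$, and flip both $a_j$ and $b_j$ in these boxes. This does not change the probabilities of the boxes. By~\eqref{eq:triangle} it does not change $\sum_ja_jh_j$ or $\sum_jb_jh_j$, and it flips both $a'$ and $b'$. So the two output pairs allowed by~\eqref{eq:key} have equal weight. The total weight is $1$ by Lemma~\ref{lem:basic}. Hence the generated box is exactly $\PR_1^{F+Q(\be)}$.

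Finally, $\PR_\eta^{F_j}$ is the mixture of the boxes $\PR_1^{F_j+e_j}$ with $\Pr[e_j=1]=(1-\eta)/2$, and \eqref{eq:generate} is linear in each box. So the generated box is $\E_{\be}\big[\PR_1^{F+Q(\be)}\big]$, which is $\PR^F_{\Phi_m(\eta)}$ by Lemma~\ref{lem:poly}.
\end{proof}

\subsection{Two schemes}

\begin{lemma}\label{lem:schemes}
\begin{enumerate}
\item[\rm(i)] The function $F(x',y')=x'y'$ has a scheme of type $(4,3,2)$, with $n=39$, in which all inputs are bits and $F_j(x,y)=xy$ for all $j$.
\item[\rm(ii)] Every function $F$ has a scheme of type $(1,1,1)$, with $n=15$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use three groups of boxes. In each case the label of the box is $h$.
\begin{itemize}
\item For each $h\in V_1^\times$, take a box with inputs $x=x'$ and $y=y'$.
\item For each $\lambda\in V_1^\times$ and each $h\in\lambda^\perp\setminus\{0,\lambda\}$, take a box with inputs
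\[
x=r_\lambda,\qquad y=\sum_{\mu:\ \ip\lambda\mu=1,\ \ip\mu h=0}s_\mu .
\]
\item For each $\mu\in V_2^\times$ and each $h\in\mu^\perp\setminus\{0,\mu\}$, take a box with inputs
\[
x=\sum_{\lambda:\ \ip\lambda\mu=1,\ \ip\lambda h=0}r_\lambda,\qquad y=s_\mu .
\]
\end{itemize}
There are $3+18+18=39$ boxes, and (a) holds by inspection.

To check~(b), expand the products $c_j=x_jy_j$. The monomials in the second group are the $r_\lambda s_\mu$ with $(\lambda,\mu)\in P_1$, and each occurs once for every label in $T(\lambda,\mu)$. The same holds for the third group with $P_2$. Therefore, for every function $\phi$ from $V$ to a vector space over $\F_2$,
\[
\sum_jc_j\,\phi(h_j)=x'y'\sum_{h\in V_1^\times}\phi(h)+\sum_{(\lambda,\mu)\in P_1\cup P_2}r_\lambda s_\mu\sum_{h\in T(\lambda,\mu)}\phi(h).
\]
Take $\phi(h)=h$ and then $\phi=q$. By~\eqref{eq:triangle} and Lemma~\ref{lem:pairs} we obtain~(b).

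It remains to count labels. A vector of $V_1^\times$ occurs once in the first group and three times in the third. A vector of $V_2^\times$ occurs three times in the second group. A vector with both components non-zero occurs once in the second group and once in the third. So the type is $(4,3,2)$.

(ii) In the construction above, replace $x'y'$ by $F(x',y')$ in the first group. Then merge all boxes with the same label $h$ into one box. Its inputs are $\big(x',(r_\lambda)_{\ip\lambda h=0}\big)$ and $\big(y',(s_\mu)_{\ip\mu h=0}\big)$, and its function is $\sum_{j:h_j=h}c_j$. Property~(a) still holds, and the two sums in~(b) are not affected by merging.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Apply Theorem~\ref{thm:gadget} to the scheme of Lemma~\ref{lem:schemes}(i). For $m=(4,3,2)$ the exponents in Lemma~\ref{lem:poly} are $15,21,25,27$, and the constant is $\frac12(48+27+324)=\frac{399}2$. If $0.995\leq\eta<1$, then $\frac{399}2(1-\eta)<1$, so $1-\eta'<1-\eta$.
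\end{proof}

\section{Distillation of isotropic boxes}\label{sec:iso}

Iterating the $39$-box protocol already distills $\PR_\eta$ for $\eta\geq0.995$. To reach $0.982$ we use the $15$-box scheme, which needs the boxes $\PR^F$ for general $F$. These are supplied by the wirings of van Dam~\cite{vanDam} and Brassard et al.~\cite{BBLMTU}. We include the argument in the form we need.

Note first that $\PR^F_\kappa$ generates $\PR^F_{\kappa'}$ whenever $0\leq\kappa'<\kappa$: Alice flips her output with probability $(1-\kappa'/\kappa)/2$. We refer to this as adding noise.

\begin{lemma}[\cite{vanDam,BBLMTU}]\label{lem:majority}
Let $\sqrt{2/3}<\eta\le 1$ and $0\leq\kappa<\kappa_*:=\sqrt{3-2/\eta^2}$. For every $F$, the box $\PR^F_\kappa$ can be generated from finitely many copies of $\PR_\eta$ by a wiring without common randomness.
\end{lemma}

\begin{proof}
Write $F(x,y)=\sum_{z\in\mathcal X}\mathbf 1[x=z]\,F(z,y)$. Using one box for each term and adding the outputs gives $\PR^F_{\kappa_0}$ with $\kappa_0=\eta^{|\mathcal X|}>0$.

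Now use three copies of $\PR^F_{\kappa_k}$ on the same inputs, and let $z_i=a_i+b_i$ for $i=1,2,3$. Use two more copies of $\PR_\eta$, numbered $4$ and $5$, with input pairs $(a_1+a_2,\,b_1+b_3)$ and $(a_1+a_3,\,b_1+b_2)$. Alice outputs
\[
a_1+(a_1+a_2)(a_1+a_3)+a_4+a_5,
\]
and Bob outputs the same expression in the $b_i$. The sum of the outputs is $z_1+(z_1+z_2)(z_1+z_3)$, which is the majority of the $z_i$, plus the errors of boxes $4$ and $5$. Flipping $a_4$ and $b_4$ together flips both outputs and preserves probabilities. So the new box is $\PR^F_{\kappa_{k+1}}$, where
\[
\kappa_{k+1}=\eta^2\,(3\kappa_k-\kappa_k^3)/2 .
\]
This map is increasing on $[0,1]$. It lies above the identity on $(0,\kappa_*)$ and below it on $(\kappa_*,1]$. Hence $\kappa_k\to\kappa_*$. Stop when $\kappa_k>\kappa$, and add noise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By adding noise we may assume $\eta_1=0.982$. Call $\kappa\in[0,1]$ \emph{attainable} if, for every $F$, the box $\PR^F_\kappa$ can be generated from finitely many copies of $\PR_{\eta_1}$ under local measurements. Since
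\[
3-2/0.982^2>0.926>0.962^2,
\]
Lemma~\ref{lem:majority} shows that $0.962$ is attainable.

Measurements can be composed, by Lemma~\ref{lem:basic}. So Theorem~\ref{thm:gadget} and Lemma~\ref{lem:schemes}(ii) show that if $\kappa$ is attainable, then so is
\[
\Phi_{(1,1,1)}(\kappa)=\kappa\,g(\kappa),\qquad g(\kappa):=\frac{5\kappa^5-3\kappa^9}2 .
\]
On $[0.962,1]$ we have $g''(\kappa)=\kappa^3(50-108\kappa^4)<0$. Also $g(0.962)>1.001$ and $g(1)=1$. By concavity, $g>1$ on $[0.962,1)$. The iterates of $\Phi_{(1,1,1)}$ starting at $0.962$ are at most $1$ by Lemma~\ref{lem:poly}, so they increase to a fixed point, which must be $1$. In particular, $\PR_{0.9975}$ can be generated from some fixed number $N$ of copies of $\PR_{\eta_1}$.

From here we iterate part~(i), which gives $200(1-\eta')\leq\big(200(1-\eta)\big)^2$. At $\eta=0.9975$ we have $200(1-\eta)=1/2$. After $k$ rounds we have used $39^kN$ copies of $\PR_{\eta_1}$, and we hold an isotropic box of visibility at least $1-2^{-2^k}$. Take $k=\lceil\log_2\log_2\frac1{1-\eta_2}\rceil$, and add noise if necessary. The claim follows since $\log_239<5.3$.
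\end{proof}

\begin{corollary}\label{cor:monotone}
Let $M$ assign to each bipartite no-signaling box an element of a partially ordered set. Suppose that $M(p')\leq M(p)$ whenever $p'$ is generated from copies of $p$ under local measurements. Then $M(\PR_\eta)$ is constant for $0.982\leq\eta<1$.
\end{corollary}

\begin{proof}
Any two of these boxes generate each other, by Theorem~\ref{thm:main}(ii) in one direction and by adding noise in the other.
\end{proof}

Maximal correlation therefore fails to be monotone under local measurements. So do both ribbons of~\cite{BG}, since for $\PR_\eta$ the infimum of $(1-\lambda_1)/\lambda_2$ over either ribbon equals $\eta^2$~\cite{BG,AG}.

In the next statement, a set of boxes may contain boxes with any finite alphabets. Convexity and topological closure are understood for each choice of alphabets separately.

\begin{corollary}\label{cor:gap}
Let $\mathcal C$ be a convex, topologically closed set of bipartite no-signaling boxes that is closed under local measurements. Then either every binary box in $\mathcal C$ has CHSH value less than $0.991$, or $\mathcal C$ contains all bipartite no-signaling boxes.
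\end{corollary}

\begin{proof}
Suppose that $p\in\mathcal C$ has $\CHSH(p)=(1+\eta)/2\geq0.991$. For bits $i,j,k$, consider the wiring that uses $p$ with inputs $x+i$ and $y+j$, and returns $a+jx+ij+k$ and $b+iy+k$. The average of these eight boxes is $\PR_\eta$~\cite{MAG}. Thus $\PR_\eta\in\mathcal C$, with $\eta\geq0.982$. Theorem~\ref{thm:main}(ii) and topological closure give $\PR_1\in\mathcal C$.

Forster and Wolf~\cite{FW} proved that every bipartite no-signaling box with finite alphabets can be approximated arbitrarily well by wiring finitely many perfect PR boxes, with common randomness allowed. Hence every such box lies in $\mathcal C$.
\end{proof}

\section{Wirings assisted by entanglement}\label{sec:ent}

Now Alice and Bob hold no-signaling boxes $p_1,\dots,p_n$ and, independently, a unit vector $\psi\in\mathcal H_A\otimes\mathcal H_B$. The spaces have arbitrary finite dimension and include all ancillas. At each step a party either performs a quantum operation or uses a box, according to everything she has recorded so far.

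Formally, for each input $x'$ the strategy of Alice is a finite rooted tree with two kinds of internal nodes.
\begin{itemize}
\item At a \emph{quantum node} $t$, the edges to the children $t^+$ carry operators $K_{t^+|t}$ on $\mathcal H_A$ with $\sum_{t^+}K_{t^+|t}^\dagger K_{t^+|t}=I$.
\item A \emph{box node} $t$ specifies a box $i$ and an input $x$. It has one child for each output $a$, and $K_{t^+|t}=I$.
\end{itemize}
Alice's output is a function of the leaf she reaches. We assume that every path from the root to a leaf uses each box exactly once, since unneeded outputs can be ignored. General quantum instruments are covered by recording the index of each Kraus operator. Mixed states and common randomness are covered by purification.

We write $t'\succeq t$ if $t'$ equals $t$ or descends from it. In that case $K_{t'|t}$ is the product of the operators along the path, and $K_t:=K_{t|o}$, where $o$ denotes the root. Bob's tree has nodes $s$ and operators $L$. We omit tensor factors of the identity.

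For any two nodes $t,s$, let $P(t,s)$ be a product with one factor for each box $i$. The factor is $p_i(ab|xy)$ if both parties have already received their outputs from box $i$. It is $p_i(a|x)$ or $p_i(b|y)$ if only one of them has, and it is $1$ if neither has. The probability of reaching the leaves $t,s$ is
\begin{align}\label{eq:leafprob}
P(t,s)\,\|K_tL_s\psi\|^2 .
\end{align}
This is the distribution obtained by letting Alice finish before Bob starts, or the other way around.

Let $f$ and $g$ be real functions of the leaves of Alice and Bob. Define
\[
\widehat f:=\sum_{\text{leaves }t}P(t,o)f(t)\,K_t^\dagger K_t\psi,\qquad
\widehat g:=\sum_{\text{leaves }s}P(o,s)g(s)\,L_s^\dagger L_s\psi .
\]
The vector $\widehat f$ does not depend on Bob's tree, and $\widehat g$ does not depend on Alice's. The inner product $\ip{\widehat f}{\widehat g}$ is the value that $\E[fg]$ would have if every box were replaced by the product of its marginals. The following lemma, proved in Appendix~\ref{app:ent}, bounds what the boxes add to it.

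\begin{lemma}\label{lem:ent}
If $\rho(p_i)\leq\rho\le 1$ for all $i$, then $\|\widehat f\|^2\le\E[f^2]$, $\|\widehat g\|^2\le\E[g^2]$, and
\[
\big|\E[fg]-\ip{\widehat f}{\widehat g}\big|\leq\rho\,\sqrt{\E[f^2]-\|\widehat f\|^2}\,\sqrt{\E[g^2]-\|\widehat g\|^2}.
\]
\end{lemma}

When $\mathcal H_A$ and $\mathcal H_B$ are one-dimensional, this is the monotonicity theorem of~\cite{BG}. The following step is a vector version of their argument for common randomness.

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
For inputs $x,y\in\{0,1\}$, let $f_x=(-1)^{a'}$ and $g_y=(-1)^{b'}$. Put $U=\sum_x\|\widehat f_x\|^2$ and $W=\sum_y\|\widehat g_y\|^2$, so that $U,W\in[0,2]$. By the Cauchy--Schwarz inequality and the parallelogram law,
\[
\Big|\sum_{x,y}(-1)^{xy}\ip{\widehat f_x}{\widehat g_y}\Big|\leq\|\widehat f_0\|\,\|\widehat g_0+\widehat g_1\|+\|\widehat f_1\|\,\|\widehat g_0-\widehat g_1\|\leq\sqrt{2UW}.
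\]
Also $\sum_x(1-\|\widehat f_x\|^2)^{1/2}\leq\sqrt{2(2-U)}$, and likewise for Bob. Lemma~\ref{lem:ent} gives
\[
\sum_{x,y}(-1)^{xy}\E[f_xg_y]\leq\sqrt2\,\sqrt{UW}+2\rho\sqrt{(2-U)(2-W)}\leq2\max\{\sqrt2,2\rho\},
\]
where we used $\sqrt{UW}+\sqrt{(2-U)(2-W)}\leq2$. The left side equals $8\,\CHSH(p')-4$, which proves the bound. The last claim of the theorem follows from $\rho(\PR_{\eta_1})=\eta_1$.
\end{proof}

\begin{corollary}\label{cor:continuum}
For every $\eta\in[1/\sqrt2,1]$ there is a convex, topologically closed set of bipartite no-signaling boxes that is closed under wirings, contains all quantum boxes, and has maximum CHSH value exactly $(1+\eta)/2$.
\end{corollary}

\begin{proof}
Take all boxes generated from copies of $\PR_\eta$ by entanglement-assisted wirings. This set contains $\PR_\eta$ and all finite-dimensional quantum boxes. It is convex, because common randomness can be included in $\psi$. It is closed under wirings, because each use of a generated box can be replaced by a run of the protocol that generates it. Wirings are continuous, so these properties pass to the topological closure, which also contains the limits of finite-dimensional quantum boxes. Theorem~\ref{thm:ent} gives the maximum CHSH value.
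\end{proof}

These sets are symmetric in the two parties, and they already differ on binary boxes. By Corollary~\ref{cor:gap}, those with $0.982\leq\eta<1$ are not closed under local measurements.

\section{Conclusion}\label{sec:conclusion}

Isotropic boxes with $\eta\geq1/\sqrt2$ cannot be distilled by parties who use them one at a time, even with the help of entanglement. Under general local measurements, those with $\eta\geq0.982$ can be distilled arbitrarily close to the perfect PR box. So the existence of a local order of use, assumed throughout~\cite{BG}, cannot be dropped from their results.

We have not determined the threshold $\eta_*$ above which $\PR_\eta$ can be distilled arbitrarily close to $\PR_1$ under local measurements. Lemma~\ref{lem:basic}(ii) and Theorem~\ref{thm:main} give
\[
1/\sqrt2\leq\eta_*\leq0.982,
\]
and we do not expect the upper bound to be tight. Equality on the left would characterize Tsirelson's bound as the threshold for distillation in box world.

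Our measurements are valid operations of box world, but we do not claim that they can be carried out physically, other than by the post-selection of Remark~\ref{rem:post}. Their consistency also relies on the uniform distribution of the shares. We do not know whether isotropic boxes can be distilled by the smaller class of deterministic processes studied in~\cite{BW}.

\appendix

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

We have $\sum_{\lambda\in V}(-1)^{q(\lambda)}=(1-3)^2=4$. By~\eqref{eq:polar}, for every $u\in V$,
\[
\sum_{\lambda\in V}(-1)^{q(\lambda)+\ip\lambda u}=(-1)^{q(u)}\sum_{\lambda\in V}(-1)^{q(\lambda+u)}=4\,(-1)^{q(u)}.
\]
Apply this to $u=\sum_je_jh_j$ in~\eqref{eq:Q}. Since the $e_j$ are independent and $\E[(-1)^{e_j}]=\eta$, we obtain
\[
\E[(-1)^{Q(\be)}]=\frac14\sum_{\lambda\in V}(-1)^{q(\lambda)}\eta^{N(\lambda)},\qquad N(\lambda):=\#\{j:q(h_j)+\ip\lambda{h_j}=1\}.
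\]
For $k=1,2$, let $n_k$ be the number of $h\in V_k$ with $q(h)+\ip{\lambda_k}h=1$. If $\lambda_k=0$ then $n_k=3$. Otherwise only $h=\lambda_k$ qualifies, so $n_k=1$. A label with two non-zero components is counted in $N(\lambda)$ when exactly one component qualifies. Hence
\[
N(\lambda)=m_1n_1+m_2n_2+m_3\big(n_1(3-n_2)+(3-n_1)n_2\big).
\]
The four cases are as follows, and they give the formula for $\Phi_m$.
\[
\begin{array}{c|c|c|c}
 & \text{number of }\lambda & (-1)^{q(\lambda)} & N(\lambda)\\\hline
\lambda_1=0,\ \lambda_2=0 & 1 & + & 3m_1+3m_2\\
\lambda_1\neq0,\ \lambda_2=0 & 3 & - & m_1+3m_2+6m_3\\
\lambda_1=0,\ \lambda_2\neq0 & 3 & - & 3m_1+m_2+6m_3\\
\lambda_1\neq0,\ \lambda_2\neq0 & 9 & + & m_1+m_2+4m_3
\end{array}
\]

For the inequality, $Q(\be)=1$ requires $e_i=e_j=1$ for some $i<j$ with $\ip{h_i}{h_j}=1$. We count the unordered pairs $\{h,h'\}\subseteq V^\times$ with $\ip h{h'}=1$. There are $3$ inside $V_1$ and $3$ inside $V_2$. There are $18$ between $V_1$ and the nine remaining vectors, $18$ between $V_2$ and those vectors, and $18$ among those vectors. So the number of relevant pairs $i<j$ is
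\[
C=3m_1^2+3m_2^2+18m_3(m_1+m_2+m_3).
\]
The union bound gives $1-\Phi_m(\eta)=2\Pr[Q(\be)=1]\leq2C\big(\frac{1-\eta}2\big)^2$.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:ent}}\label{app:ent}

The chain rule of~\cite{BG} is replaced here by an orthogonal decomposition along Bob's tree. We compare this decomposition before Alice starts and after she finishes.

\medskip
\noindent\textbf{The space.}
For every internal node $t$ of Alice and every node $s$ of Bob,
\begin{align}\label{eq:step}
\sum_{t^+}P(t^+,s)\,K_{t^+|t}^\dagger K_{t^+|t}=P(t,s)\,I .
\end{align}
At a quantum node this holds because $P(t^+,s)=P(t,s)$. At a box node it follows from normalization and no-signaling. The same identity holds with the parties exchanged.

Let $\cK$ be the space of functions from pairs of leaves to $\mathcal H_A\otimes\mathcal H_B$, with inner product $\sum_{t,s}P(t,s)\ip{\xi(t,s)}{\xi'(t,s)}$. We identify functions whose difference has norm zero. For nodes $t,s$ and a vector $\phi$, define $[t,s,\phi]\in\cK$ as follows. Its value at leaves $t'\succeq t$, $s'\succeq s$ is $K_{t'|t}L_{s'|s}\phi$, and it is zero elsewhere. By definition, at internal nodes we have
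\begin{align}\label{eq:refine}
[t,s,\phi]=\sum_{t^+}[t^+,s,K_{t^+|t}\phi],\qquad[t,s,\phi]=\sum_{s^+}[t,s^+,L_{s^+|s}\phi],
\end{align}
and the terms of each sum have disjoint supports. Induction from the leaves, using~\eqref{eq:step}, gives
\begin{align}\label{eq:inner}
\big\langle[t,s,\phi],[t,s,\phi']\big\rangle=P(t,s)\ip\phi{\phi'}.
\end{align}

Let $\cK(t,s)$ be the subspace of all $[t,s,\phi]$. For an internal node $s$, let $\cD(t,s)$ be the orthogonal complement of $\cK(t,s)$ in $\bigoplus_{s^+}\cK(t,s^+)$. By~\eqref{eq:refine} and~\eqref{eq:inner},
\begin{align}\label{eq:D}
\cD(t,s)=\Big\{\sum_{s^+}[t,s^+,\phi_{s^+}]\ :\ \sum_{s^+}P(t,s^+)\,L_{s^+|s}^\dagger\phi_{s^+}=0\Big\}.
\end{align}
Descending through Bob's tree gives, for each node $t$, the orthogonal decomposition
\begin{align}\label{eq:decomp}
\bigoplus_{\text{leaves }s}\cK(t,s)=\cK(t,o)\oplus\bigoplus_{\text{internal }s}\cD(t,s).
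\end{align}

Define $\xi,\gamma\in\cK$ by $\xi(t,s)=f(t)K_tL_s\psi$ and $\gamma(t,s)=g(s)K_tL_s\psi$. By~\eqref{eq:leafprob},
\[
\|\xi\|^2=\E[f^2],\qquad\|\gamma\|^2=\E[g^2],\qquad\ip\xi\gamma=\E[fg].
\]
The restriction of $\gamma$ to the leaves below two nodes $t,s$ is $\sum_{s'}g(s')[t,s',K_tL_{s'}\psi]$, where $s'\succeq s$ runs over leaves. So $[t,s,\phi]$ is the projection of $\gamma$ onto $\cK(t,s)$ exactly when
\begin{align}\label{eq:proj}
P(t,s)\,\phi=\sum_{\text{leaves }s'\succeq s}P(t,s')\,g(s')\,L_{s'|s}^\dagger L_{s'}K_t\psi .
\end{align}
Let $d(t,s)$ be the squared norm of the projection of $\gamma$ onto $\cD(t,s)$.

\medskip
\noindent\textbf{One step of Alice.}
We claim that for internal nodes $t$ and $s$,
\begin{align}\label{eq:claim}
\sum_{t^+}d(t^+,s)\geq
\begin{cases}
(1-\rho^2)\,d(t,s)&\text{if $t$ and $s$ are box nodes for the same box,}\\
d(t,s)&\text{otherwise.}
\end{cases}
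\end{align}

Consider the second case. There are numbers $c(t^+)$, independent of $s^+$, such that $P(t^+,s^+)=c(t^+)P(t,s^+)$. Indeed, if $t$ is a quantum node we take $c=1$. If $t$ uses box $i$, then Bob's step from $s$ to $s^+$ does not involve box $i$. We take $c=p_i(a|x)$ if he has not yet used that box, and $c=p_i(a|b,x,y)$ if he has. Conditional probabilities given null events may be chosen arbitrarily.

Now expand an element of $\cD(t,s)$ by the first identity in~\eqref{eq:refine}. Its component at $t^+$ is $\sum_{s^+}[t^+,s^+,K_{t^+|t}\phi_{s^+}]$. The operators of Alice and Bob commute, so
\[
\sum_{s^+}P(t^+,s^+)L_{s^+|s}^\dagger K_{t^+|t}\phi_{s^+}=c(t^+)K_{t^+|t}\sum_{s^+}P(t,s^+)L_{s^+|s}^\dagger\phi_{s^+}=0 .
\]
By~\eqref{eq:D}, $\cD(t,s)\subseteq\bigoplus_{t^+}\cD(t^+,s)$. This proves the second case.

In the first case, let both nodes use box $i$, with inputs $x,y$ and children $t_a,s_b$. Let $[t,s_b,\phi_b]$ be the projection of $\gamma$ onto $\cK(t,s_b)$. We have $K_{t_a}=K_t$, and $P(t_a,s')=p_i(a|b,x,y)P(t,s')$ for every node $s'\succeq s_b$. By~\eqref{eq:proj}, the projection of $\gamma$ onto $\cK(t_a,s_b)$ is then $[t_a,s_b,\phi_b]$, with the same vector $\phi_b$. Let $(A,B)$ have distribution $p_i(ab|xy)$. Using~\eqref{eq:inner},
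\begin{align*}
d(t,s)&=\min_\phi\sum_bP(t,s_b)\|\phi_b-\phi\|^2=P(t,s)\,\Var[\phi_B],\\
\sum_ad(t_a,s)&=\sum_a\min_\phi\sum_bP(t_a,s_b)\|\phi_b-\phi\|^2=P(t,s)\,\E_A\Var_{B|A}[\phi_B].
\end{align*}
Here the variance of a random vector is its mean squared distance from its mean. The definition of maximal correlation implies $\Var_A\E_{B|A}[k]\leq\rho^2\Var[k]$ for every real function $k$ of $B$, by correlating $k$ with $\E_{B|A}[k]$. Apply this to the real and imaginary parts of the coordinates of $\phi_B$. The law of total variance gives $\E_A\Var_{B|A}[\phi_B]\geq(1-\rho^2)\Var[\phi_B]$, which completes the proof of~\eqref{eq:claim}.

\medskip
\noindent\textbf{Summing over the trees.}
Fix an internal node $s$. The first case of~\eqref{eq:claim} occurs at most once on each path of Alice's tree, because she uses each box once. Applying~\eqref{eq:claim} from the root downwards, we get
\begin{align}\label{eq:total}
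\sum_{\text{leaves }t}d(t,s)\geq(1-\rho^2)\,d(o,s).
\end{align}

Let $\Pi_0$ be the projection onto $\cK(o,o)$. Let $\Pi_A$ be the projection onto the larger space $\bigoplus_{\text{leaves }t}\cK(t,o)$. The vector $\gamma$ lies in $\bigoplus_{\text{leaves }s}\cK(o,s)$. We use~\eqref{eq:decomp} first for $t=o$, and then for all leaves $t$:
\[
\|\gamma\|^2=\|\Pi_0\gamma\|^2+\sum_{\text{internal }s}d(o,s),\qquad
\|\gamma\|^2=\|\Pi_A\gamma\|^2+\sum_{\text{internal }s}\ \sum_{\text{leaves }t}d(t,s).
\]
Together with~\eqref{eq:total}, these give
\[
\|(\Pi_A-\Pi_0)\gamma\|^2=\|\Pi_A\gamma\|^2-\|\Pi_0\gamma\|^2\leq\rho^2\big(\|\gamma\|^2-\|\Pi_0\gamma\|^2\big).
\]
Since $\xi=\sum_{\text{leaves }t}f(t)[t,o,K_t\psi]$, we have $\Pi_A\xi=\xi$. Therefore
\[
\big|\ip\xi\gamma-\ip{\Pi_0\xi}{\Pi_0\gamma}\big|=\big|\ip{\xi-\Pi_0\xi}{(\Pi_A-\Pi_0)\gamma}\big|
\leq\rho\,\sqrt{\|\xi\|^2-\|\Pi_0\xi\|^2}\,\sqrt{\|\gamma\|^2-\|\Pi_0\gamma\|^2}.
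\]
Finally, \eqref{eq:proj} gives $\Pi_0\gamma=[o,o,\widehat g]$, and by symmetry $\Pi_0\xi=[o,o,\widehat f]$. As $P(o,o)=1$, all three claims of the lemma follow from~\eqref{eq:inner}.\hfill$\Box$

\end{document}
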